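# Thresholds for estimating the dimension of a random geometric graph with unknown density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n$ points from an unknown density $f$ on $\mathbb R^d$ and join those within an unknown distance $r_n\to0$. We determine how sparse the graph may be if $d$ is to be learned from its adjacency matrix. For densities with $\int f^3<\infty$, this is possible exactly when $n^{3/2}r_n^d\to\infty$. For arbitrary densities, and already for $L^p$ densities with $p<3$, the threshold jumps to $nr_n^d= n^{-1/(s(d)-1)}$, where $s(d)=\Theta(d)$ is the order of the smallest graph of sphericity $d$. Above this threshold a polynomial-time estimator is consistent for every density. Below it, two fixed densities in different dimensions produce graphs that no test can separate.

*Keywords:* dimension estimation, random geometric graph, universal consistency, sphericity, Poisson approximation.

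*MSC:* 62G05, 05C80, 68T10.

**Contents.** 1. Introduction. 2. Background and notation. 3. Counting small subgraphs. 4. Graphs which witness the dimension. 5. Two estimators and their consistency. 6. Densities which hide their dimension. 7. The thresholds. 8. Discussion.

## 1. Introduction

A *dimension estimator* is a rule which receives a finite graph, without coordinates or edge lengths, and returns a positive integer. The graph records which pairs of data points are close. The integer should be the dimension of the space from which the points were drawn.

Bubeck, Ding, Eldan and Rácz [BDER] studied this problem for uniform points on a sphere. Kleindessner and von Luxburg [KL] gave consistent estimators from nearest neighbor graphs under regularity assumptions on the density. See also [Is] for graphons.

Atamanchuk, Devroye and Lugosi [ADL] considered an unknown density $f$ on $\mathbb R^d$ and an unknown connection radius $r_n\to 0$. They proved that $d$ can be estimated consistently in two situations:

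- when $\int f^5<\infty$ and $n^{3/2}r_n^d\to\infty$;
- when $f$ is arbitrary and $nr_n^d\to\infty$.

The first condition on the radius is the natural limit, since for $n^{3/2}r_n^d\to0$ and bounded $f$ all edges are isolated with high probability. These theorems, the strongest we know for this model, leave open whether the dimension can be learned down to that limit with no assumption on $f$. They also leave open whether it can be learned for every $f$ when typical degrees do not grow.

We answer the first question negatively and the second positively, and we locate the threshold between them. Let $s(d)$ be the least number of vertices of a graph which occurs as a geometric graph in $\mathbb R^d$ but not in $\mathbb R^{d-1}$. For arbitrary densities, the problem is governed by
$$n\,(nr_n^d)^{s(d)-1}.$$
If this quantity tends to infinity, a polynomial-time estimator finds $d$ for every density. See Theorem 5.3. If it tends to zero, even along a subsequence, then some density on $\mathbb R^d$ cannot be distinguished from some density on $\mathbb R^{d-1}$. This remains true for a test which knows both densities and both sequences of radii. See Theorem 6.4.

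In dimensions two, three and four, the sufficient conditions read
$$n^{4/3}r_n^2\to\infty,\qquad n^{5/4}r_n^3\to\infty,\qquad n^{6/5}r_n^4\to\infty .$$
In general $s(d)$ grows linearly, by Proposition 4.2. It follows that one estimator can handle all densities in all dimensions if and only if $nr_n^d\ge n^{-o(1)}$. See Corollary 7.2.

We also find the exact integrability condition under which the natural limit is reached. The assumption $\int f^5<\infty$ can be weakened to $\int f^3<\infty$. It cannot be weakened to $\int\Psi(f)<\infty$ for any nondecreasing $\Psi(u)=o(u^3)$. Thus the threshold for $L^p$ densities takes only two values, with a jump at $p=3$. See Theorem 7.1.

Section 2 fixes the notation, and Section 3 collects the estimates on subgraph counts. Section 4 studies $s(d)$. Section 5 defines two estimators and proves their consistency. Section 6 constructs the indistinguishable densities. Section 7 combines these results, and Section 8 states what remains open.

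## 2. Background and notation

We write $[n]=\{1,\dots,n\}$, $\kappa_d$ for the volume of the unit ball of $\mathbb R^d$, and $|H|$ for the number of vertices of a graph $H$. The total variation distance between two laws, or between random objects with these laws, is denoted by $\mathrm{TV}$.

Given $x_1,\dots,x_i\in\mathbb R^d$, let $\Gamma_r(x_1,\dots,x_i)$ be the graph on $[i]$ in which $a\ne b$ are adjacent when $\|x_a-x_b\|\le r$. A graph is *realizable* in $\mathbb R^d$ if it is isomorphic to some $\Gamma_1(x_1,\dots,x_i)$. Its *sphericity* $\operatorname{sph}(H)$ is the least $d\geq1$ for which this happens. See [M1].

**Remark 2.1.** Realizability passes to induced subgraphs, and a graph is realizable if and only if its components are. After shrinking a realization slightly and then perturbing it, we may assume that its points are distinct and that no distance equals $1$. All nearby configurations then realize the same graph.

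To compare different dimensions we parametrize the radius by volume. Fix a sequence $v_n>0$. For a density $f$ on $\mathbb R^d$ and independent points $X_1,\dots,X_n$ with density $f$, put
$$r_n=v_n^{1/d},\qquad t_n=nv_n,\qquad G_n(f)=\Gamma_{r_n}(X_1,\dots,X_n).$$
Thus $t_n=nr_n^d$ is the scale of a typical degree. We often drop the index $n$.

**Definition 2.2.** An estimator $\hat d$, possibly randomized, is **consistent** for a density $f$ on $\mathbb R^d$ if $\mathbb P(\hat d(G_n(f))=d)\to1$.

Our estimators do not use $v_n$, while our impossibility results allow the estimator to know it. Notice that if an estimator is consistent for two densities $f,g$ in different dimensions, then $\mathrm{TV}(G_n(f),G_n(g))\to1$.

Let $\mathcal H_k(d)$ be the set of isomorphism classes of connected graphs $H$ which are realizable in $\mathbb R^d$ and satisfy $2\le|H|\le k$. Let $Y_H$ be the number of vertex sets of $G_n(f)$ which induce a copy of $H$. For $|H|=i$, an integrable $f\ge0$ on $\mathbb R^d$ and $r=v^{1/d}$, define
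$$\Phi_v(f,H)=v^{1-i}\int \mathbf 1\{\Gamma_r(x_1,\dots,x_i)\cong H\}\prod_{a=1}^i f(x_a)\,dx .$$
When $f$ is a density,
$$\mathbb EY_H=\binom ni v^{i-1}\Phi_v(f,H).\tag{1}$$
Finally, if $0\le f\le L$ and $\int f\le1$, a union bound over spanning trees gives
$$\int \mathbf 1\{\Gamma_r(x_1,\dots,x_u)\text{ is connected}\}\prod_{a=1}^u f(x_a)\,dx\le u^{u-2}(\kappa_dLv)^{u-1}.\tag{2}$$

## 3. Counting small subgraphs

The first two lemmas are versions of standard facts, see [Pe, Chapter 3]. We prove them because our densities may be unbounded and discontinuous.

For a connected graph $H$ with $i\ge2$ vertices, let $a_d(H)$ be the Lebesgue measure of
$$U_H=\{(y_2,\dots,y_i)\in(\mathbb R^d)^{i-1}:\Gamma_1(0,y_2,\dots,y_i)\cong H\}.$$
This set is bounded. By Remark 2.1, $a_d(H)>0$ if $H$ is realizable in $\mathbb R^d$. For a single edge, $a_d(K_2)=\kappa_d$.

**Lemma 3.1.** *If $f\geq0$ belongs to $L^1\cap L^i$, then $\Phi_v(f,H)\to a_d(H)\int f^i$ as $v\to0$.*

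*Proof.* A change of variables gives
$$\Phi_v(f,H)=\int_{U_H}\int f(x)\prod_{a=2}^if(x+ry_a)\,dx\,dy.$$
By Hölder's inequality the inner integral is at most $\int f^i$. It converges to $\int f^i$ because translation is continuous in $L^i$. Dominated convergence finishes the proof. ∎

**Lemma 3.2.** *Let $f$ be a density on $\mathbb R^d$ which is bounded on a Borel set $A$. Let $Y_H^A$ count the induced copies of $H$ in $\Gamma_r(X_1,\dots,X_m)$ whose points all lie in $A$. If $v\to0$ and $m^iv^{i-1}\to\infty$, then*
$$\frac{Y_H^A}{\binom mi v^{i-1}}\longrightarrow a_d(H)\int_Af^i\quad\text{in }L^2.$$

*Proof.* The mean converges by Lemma 3.1, applied to $f\mathbf 1_A$. Disjoint vertex sets give independent indicators, and the union of two overlapping copies of $H$ is connected. Hence, by (2),
$$\operatorname{Var}Y_H^A=O\Big(\sum_{u=i}^{2i-1}m^uv^{u-1}\Big)=O\big(m^iv^{i-1}+m^{2i-1}v^{2i-2}\big).$$
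This is $o\big((m^iv^{i-1})^2\big)$. ∎

The lower bound requires the joint law of the counts in total variation, although their means have very different orders. We use the generator method of Barbour [Ba], with dependency neighborhoods as in [AGG].

**Lemma 3.3.** *Fix $d,k,L$ and $c>0$. Let $f\le L$ be a density on $\mathbb R^d$ with $\Phi_v(f,H)\ge c$ for all $H\in\mathcal H=\mathcal H_k(d)$. Suppose $n\ge2k$ and $t=nv\le1$. Let $\pi$ be the law of independent Poisson variables with means $\lambda_H=\mathbb EY_H$, $H\in\mathcal H$. Then*
$$\mathrm{TV}\big((Y_H)_{H\in\mathcal H},\pi\big)\le C\sqrt t\,\log n,$$
*where $C$ depends only on $d,k,L,c$.*

*Proof.* Let $h:\mathbb Z_{\geq0}^{\mathcal H}\to[0,1]$. Write $\mathbf e_H$ for the coordinate vectors and $\Delta_Hh(y)=h(y+\mathbf e_H)-h(y)$. Define
$$T_\tau h(y)=\mathbb E\,h(y^\tau+Z^\tau).$$
Here $y^\tau$ keeps each unit of $y$ independently with probability $e^{-\tau}$, and $Z^\tau$ is an independent vector of independent Poisson variables with means $(1-e^{-\tau})\lambda_H$. This is the immigration–death semigroup with stationary law $\pi$. The function $\chi=-\int_0^\infty(T_\tau h-\pi(h))\,d\tau$ solves the Stein equation
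$$h(y)-\pi(h)=\sum_H\big[\lambda_H\Delta_H\chi(y)-y_H\Delta_H\chi(y-\mathbf e_H)\big].\tag{3}$$

We first bound the second differences of $\chi$. Fix $H,F\in\mathcal H$ and put $b=\sqrt{\lambda_H\lambda_F}$. We have $\Delta_H\Delta_FT_\tau h=e^{-2\tau}T_\tau\Delta_H\Delta_Fh$.

If $N$ is Poisson with mean $\mu$ and mass function $p$, then
$$\sum_j|p(j)-p(j-1)|=\mathbb E|1-N/\mu|\le\mu^{-1/2}.$$
Write $Z^\tau$ as a sum of two independent, identically distributed Poisson vectors, and move one difference onto the law of each. Together with $|\Delta_H\Delta_Fh|\le2$, this gives
$$|T_\tau\Delta_H\Delta_Fh|\le\min\Big\{2,\frac2{(1-e^{-\tau})b}\Big\}.$$
Substituting $w=1-e^{-\tau}$, we get
$$\|\Delta_H\Delta_F\chi\|_\infty\le\int_0^1\min\Big\{2,\frac2{wb}\Big\}\,dw\le\frac{2(1+\log^+b)}b.\tag{4}$$

For $\alpha=(S,H)$ with $S\subset[n]$ and $|S|=|H|$, let $I_\alpha$ indicate that $S$ induces $H$, and put $p_\alpha=\mathbb EI_\alpha$. For $\beta=(S',F)$, write $\beta\sim\alpha$ if $S\cap S'\neq\emptyset$. The vector $Y^\alpha=\sum_{\beta\not\sim\alpha}I_\beta\mathbf e_F$ is independent of $I_\alpha$. Therefore (3) yields
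$$\mathbb Eh(Y)-\pi(h)=\sum_\alpha p_\alpha\,\mathbb E\big[\Delta_H\chi(Y)-\Delta_H\chi(Y^\alpha)\big]-\sum_\alpha\mathbb E\,I_\alpha\big[\Delta_H\chi(Y-\mathbf e_H)-\Delta_H\chi(Y^\alpha)\big].$$
By telescoping,
$$|\mathbb Eh(Y)-\pi(h)|\le\sum_\alpha\sum_{\beta\sim\alpha}\big(p_\alpha p_\beta+\mathbf 1_{\beta\ne\alpha}\,\mathbb EI_\alpha I_\beta\big)\,\|\Delta_H\Delta_F\chi\|_\infty .$$

Consider the terms with given $H,F$, and let $i=|H|$, $j=|F|$. By (2), the products $p_\alpha p_\beta$ sum to $O(nt^{i+j-2})$, which is $O(nt^{(i+j-1)/2})$.

If $\beta\neq\alpha$ and $I_\alpha I_\beta=1$, then $S\neq S'$. So $S\cup S'$ is connected and has at least $(i+j+1)/2$ vertices. By (2), the terms $\mathbb EI_\alpha I_\beta$ also sum to $O(nt^{(i+j-1)/2})$.

By (1), (2) and the hypothesis, $b$ lies between two constant multiples of $nt^{(i+j-2)/2}$. The claim now follows from (4). ∎

## 4. Graphs which witness the dimension

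**Definition 4.1.** For $d\ge2$, a **witness** for dimension $d$ is a graph of sphericity exactly $d$. We denote by $s(d)$ the least number of vertices of a witness.

By Remark 2.1, a smallest witness is connected. The lower bound below is classical, see [M1]. For the upper bound, a small graph of large sphericity is not enough, since a witness must also be realizable in $\mathbb R^d$.

**Proposition 4.2.** *There is an absolute constant $C$ such that $d+2\le s(d)\le Cd$ for every $d\ge2$.*

*Proof.* For the lower bound, we show that every graph on $k\ge3$ vertices is realizable in $\mathbb R^{k-2}$. We may assume that it is connected and not complete.

Let $\bar A$ be the adjacency matrix of its complement. Prescribe squared distance $1$ on edges and $1+\tau$ on non-edges. By Schoenberg's criterion [Sc], these are the squared distances of points in $\mathbb R^m$ if the form
$$\|z\|^2-\tau z^{\mathsf T}\bar Az,\qquad \textstyle\sum_a z_a=0,$$
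is positive semidefinite of rank at most $m$. At $\tau=0$ the form is positive definite. The graph contains an induced path on three vertices, and the vector $(1,-2,1)$ on this path has $z^{\mathsf T}\bar Az>0$. So there is a first $\tau>0$ at which the form degenerates. There it is positive semidefinite of rank at most $k-2$.

For the upper bound we use a theorem of Alon, Frankl and Rödl [AFR]. It provides a matrix $M\in\{\pm1\}^{N\times N}$, with $N=O(d)$, such that every real matrix with sign pattern $M$ has rank at least $d+1$.

For $0\le l\le N$, let $\eta_l$ be the least $m\ge1$ for which there are points $u_1,\dots,u_N\in\mathbb R^m$ and affine functions $\alpha_1,\dots,\alpha_l$ with
$$M_{ij}\,\alpha_j(u_i)>0\qquad(i\le N,\ j\le l).$$
Then $\eta_0=1$. Also $\eta_N\ge d$, because the matrix $(\alpha_j(u_i))$ has rank at most $m+1$. Appending $M_{i,l+1}$ as a new coordinate of $u_i$ shows that $\eta_{l+1}\le\eta_l+1$. Hence $\eta_l=d$ for some $l$.

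Take a corresponding configuration in $\mathbb R^d$. After perturbing and rescaling the functions, we may write $\alpha_j(u)=\langle a_j,u\rangle+b_j$ with $\|a_j\|=1$. Put
$$x_i=\varepsilon u_i,\qquad y_j^\pm=(\pm1-\varepsilon b_j)a_j .$$
Then $\|x_i-y_j^\pm\|^2=1\mp2\varepsilon\alpha_j(u_i)+O(\varepsilon^2)$. For small $\varepsilon>0$, the point $x_i$ is adjacent to exactly one of $y_j^+,y_j^-$, namely the one with sign $M_{ij}$.

These at most $3N$ points realize a graph in $\mathbb R^d$. Suppose that points $\tilde x_i,\tilde y_j^\pm$ realized it in $\mathbb R^{d-1}$. The affine functions $x\mapsto\|x-\tilde y_j^-\|^2-\|x-\tilde y_j^+\|^2$ would have sign $M_{ij}$ at $\tilde x_i$, contradicting $\eta_l=d$. ∎

In low dimensions, complete bipartite graphs are smallest witnesses. Their sphericities are known, see [M2], and we include a short verification.

**Example 4.3.** We have $s(2)=4$, $s(3)=5$ and $s(4)=6$.

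Place the two sides of $K_{2,2}$, $K_{2,3}$ or $K_{3,3}$ as regular simplices of circumradius $0.6$, centered at the origin, in orthogonal subspaces. This realizes the graphs in dimensions $2$, $3$ and $4$. By Proposition 4.2, it remains to exclude one dimension less.

On the line, the neighbors of the leftmost point are adjacent to each other. This excludes $K_{2,2}$.

In the plane, put two non-adjacent points at $(\pm a,0)$, with $a>1/2$. Their common neighbors in the closed upper half-plane lie in the Reuleaux triangle with vertices $(\pm\frac12,0)$ and $(0,\frac{\sqrt3}2)$, which has diameter $1$. The lower half-plane is symmetric. So among three common neighbors two are adjacent, which excludes $K_{2,3}$.

Suppose that $K_{3,3}$ is realized in $\mathbb R^3$. We may assume that both sides are nondegenerate triangles. Their planes have a common direction, and each triangle has a chord in that direction from a vertex to the opposite side. Call these chords $[x,p]$ and $[y,q]$, with $x,y$ the vertices, and let $\ell,\ell'$ be their lengths.

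Write $p$ and $q$ as means of independent random endpoints of the respective opposite sides, with total variances $\sigma^2$ and $\tau^2$. Averaging the distance constraints gives
$$\|y-p\|^2\le1-\sigma^2<\ell^2,\qquad\|x-q\|^2\le1-\tau^2<\ell'^2,\qquad\|p-q\|^2\le1-\sigma^2-\tau^2.$$
If $x-p$ and $y-q$ point the same way, then $\ell+\ell'=\|(x-q)+(y-p)\|<\ell+\ell'$. Otherwise, by concavity of the square root,
$$\ell+\ell'=\|(x-y)+(q-p)\|\le1+\sqrt{1-\sigma^2-\tau^2}\le\sqrt{1-\sigma^2}+\sqrt{1-\tau^2}<\ell+\ell'.$$
Both cases are impossible.

## 5. Two estimators and their consistency

Let $U,V$ be independent uniform points of the unit ball of $\mathbb R^d$, and let $w_d=\mathbb P(\|U-V\|\le1)$. This is the clustering coefficient computed in [DC]. Its use for consistent dimension estimation comes from [ADL].

**Remark 5.1.** The intersection of two unit balls consists of two caps, so $w_d=\mathbb P(\|V\|\le2|U_1|)$. Write $|U_1|=\cos\theta$. The angle $\theta$ has density proportional to $\sin^d\theta$ on $[0,\pi/2]$. Hence
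$$w_d=\mathbb E\min\{1,(2\cos\theta)^d\}=\frac32\cdot\frac{\int_0^{\pi/3}\sin^d\theta\,d\theta}{\int_0^{\pi/2}\sin^d\theta\,d\theta}.$$
Since the sine is increasing on this interval, $w_d$ decreases strictly to zero.

Let $P_3$ be the path on three vertices. The estimator $\hat d_\triangle$ returns the least $d$ minimizing
$$\Big|w_d-\frac{3Y_{K_3}}{3Y_{K_3}+Y_{P_3}}\Big|.$$
If there are no triangles, it returns $1$.

**Theorem 5.2.** *If $v_n\to0$ and $n^3v_n^2\to\infty$, then $\hat d_\triangle$ is consistent for every density $f\in L^3(\mathbb R^d)$ and every $d\ge1$.*

*Proof.* Let $H\in\{K_3,P_3\}$, $M_n=\binom n3v^2$ and $A=\{f\le L\}$. By Lemma 3.2, $Y_H^A/M_n\to a_d(H)\int_Af^3$ in probability. The difference $Y_H-Y_H^A$ is nonnegative, and Lemma 3.1 gives
$$\mathbb E(Y_H-Y_H^A)/M_n\longrightarrow a_d(H)\int_{\{f>L\}}f^3 .$$
Using Markov's inequality and letting $L\to\infty$, we obtain $Y_H/M_n\to a_d(H)\int f^3$ in probability.

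Now $a_d(K_3)=\kappa_d^2w_d$. Also $a_d(P_3)=3\kappa_d^2(1-w_d)$, since there are three choices for the middle vertex. So the ratio in the definition of $\hat d_\triangle$ converges to $w_d$, and Remark 5.1 finishes the proof. ∎

When $\int f^3=\infty$, a region of very small mass may contribute most of the triangles. We therefore replace frequencies by evidence which is valid wherever it is found. Given a graph $G$ on $[n]$, with $n\ge3$, define $\hat d_{\rm sph}(G)$ as follows.

1. For each power of two $m\le n$, take the subgraph of $G$ induced by $[m]$.
2. In each of these graphs, list the components with at most $k_n=\lceil\log\log n\rceil$ vertices.
3. Return the largest sphericity of a listed component.

Step 1 thins the graph, so that small components appear even when $G$ is connected. Step 2 makes Step 3 inexpensive. Indeed, realizability of a $k$-vertex graph in a dimension at most $k$ is a system of at most $k^2$ quadratic inequalities in at most $k^2$ variables. It can be decided in time $2^{O(k^2\log k)}$, see [Re]. Thus, for a graph given by its edge list $E$, the running time is $O(|E|\log n)+n^{1+o(1)}$.

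**Theorem 5.3.** *Let $f$ be any density on $\mathbb R^d$. Then $\hat d_{\rm sph}(G_n(f))\le d$ always, so the estimator is exact for $d=1$. If $d\ge2$, $v_n\to0$ and $n^{s(d)}v_n^{s(d)-1}\to\infty$, then it is consistent for $f$.*

*Proof.* Every listed component is realizable in $\mathbb R^d$. This proves the first statement.

Let $H$ be a smallest witness and $s=s(d)$. The Hardy–Littlewood maximal function of $f$ is finite almost everywhere. So, for some $L$, the set
$$A=\Big\{x:\ f(x)\le L\ \text{ and }\int_{B(x,\rho)}f\le L\rho^d\ \text{ for all }\rho>0\Big\}$$
has positive probability.

Let $m$ be the largest power of two not exceeding $\min\{n,v^{-1+1/(2s)}\}$. Then
$$mv\le v^{1/(2s)}\to0,\qquad m^sv^{s-1}\ge2^{-s}\min\{n^sv^{s-1},v^{-1/2}\}\to\infty .$$
Apply Lemma 3.2 to the graph induced by $[m]$. With probability tending to one, $Y_H^A>\frac12\mathbb EY_H^A$.

Given the positions of a copy of $H$ in $A$, each further vertex is adjacent to it with probability at most $sLv$. Hence the expected number of these copies which are not components is at most $sLmv\,\mathbb EY_H^A$. By Markov's inequality, their number is less than $\frac12\mathbb EY_H^A$ with probability tending to one.

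When both events hold, some component is isomorphic to $H$. It is listed as soon as $k_n\ge s$. ∎

## 6. Densities which hide their dimension

The estimator $\hat d_{\rm sph}$ ignores the frequencies of all graphs smaller than a witness, although these graphs may be abundant. We now show that such frequencies can be made to agree in two different dimensions.

Throughout this section we fix $1\le d'<d$ and $k\ge2$ such that
$$\mathcal H_k(d)=\mathcal H_k(d')=:\mathcal H.\tag{5}$$
This holds for $d'=d-1$ and $k=s(d)-1$. It also holds for every $d'<d$ when $k\le3$.

**Definition 6.1.** A pair of densities, $f$ on $\mathbb R^d$ and $g$ on $\mathbb R^{d'}$, is **balanced** if both are bounded, both have compact support in the open unit ball of their space, and $\kappa_d\int f^2=\kappa_{d'}\int g^2$.

By Lemma 3.1, a balanced pair gives the same expected number of edges to first order. We correct the remaining differences by adding tiny dense balls, each of which produces a clique. The balls are arranged by inclusion–exclusion, so that a correction for one graph does not affect smaller graphs. The underlying triangularity of subgraph counts is a classical device, see for instance [ELS].

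**Example 6.2.** Arrange three tiny balls of equal mass as a path. Give one density this arrangement and three isolated balls. Give the other density the three arrangements obtained by deleting one ball from the path. Keep all arrangements far apart.

Count ordered choices of balls, with repetitions allowed. Both sides have $6$ single balls, $10$ choices producing an edge and $18$ producing a triangle. The first has $6$ choices producing an induced path, and the second has none.

**Lemma 6.3.** *There is $C_0=C_0(d,d',k)$, and for each balanced pair $(f,g)$ there is $c_0>0$, with the following property. Let $\Lambda\ge1$ and $v>0$, and put*
$$\delta_H=\Phi_v(g,H)-\Phi_v(f,H),\qquad\delta=\max_{H\in\mathcal H}\Lambda^{-|H|}|\delta_H|.$$
*If $\delta+v\le c_0$, there are functions $\varphi$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^{d'}$ such that:*

i) *They take values in $[0,C_0\Lambda]$. Their supports have volume at most $C_0(\delta+v)$ and are disjoint from the supports of $f$ and $g$, respectively.*

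ii) *They have the same integral $\varepsilon$, and the densities $f'=\frac{f+\varphi}{1+\varepsilon}$, $g'=\frac{g+\psi}{1+\varepsilon}$ form a balanced pair.*

iii) *$|\Phi_v(f',H)-\Phi_v(g',H)|\le C_0\Lambda^kv$ for every $H\in\mathcal H$.*

*Proof.* Implied constants in this proof depend only on $d,d',k$.

*The blocks.* For each $F\in\mathcal H$, fix a realization $(p_w)_{w\in V(F)}$ in $\mathbb R^{d'}\subset\mathbb R^d$ as in Remark 2.1. Choose $\beta\in(0,1)$ so small that, for every $F$, the closed balls of radius $\beta^{1/d}$ around these points are disjoint and have diameter at most $1$, and moving the points inside them changes no adjacency.

Let $q\in\{d',d\}$ and $r=v^{1/q}$. For a nonempty $S\subset V(F)$, an *$(F,S)$-block* in $\mathbb R^q$ is a translate of the function
$$\frac{\Lambda}{\kappa_q\beta}\sum_{w\in S}\mathbf 1_{B(rp_w,\ \beta^{1/q}r)} .$$
Each of its balls has volume $\kappa_q\beta v$ and mass $\Lambda v$. Each contributes $\Lambda^2v/\beta$ to $\kappa_q$ times the integral of the square. The last two quantities do not depend on $q$.

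A map $\omega:[i]\to V(F)$ defines a graph $F_\omega$ on $[i]$, in which $a\neq b$ are adjacent when $\omega(a),\omega(b)$ are equal or adjacent. For $|H|=i$, in either dimension,
$$\Phi_v\big((F,S)\text{-block},H\big)=\Lambda^iv\cdot\#\{\omega:[i]\to S:\ F_\omega\cong H\}.$$
Let $\sigma(H,F)$ be the number of *surjections* $\omega:[i]\to V(F)$ with $F_\omega\cong H$. Inclusion–exclusion gives
$$\sum_{\emptyset\ne S\subset V(F)}(-1)^{|F|-|S|}\,\Phi_v\big((F,S)\text{-block},H\big)=\Lambda^{|H|}v\,\sigma(H,F).\tag{6}$$

*The number of blocks.* We have $\sigma(H,F)=0$ if $|H|<|F|$. If $|H|=|F|$, then $\sigma(H,F)$ equals $|F|!$ when $H=F$ and vanishes otherwise. So $\sigma$ is an invertible triangular matrix indexed by $\mathcal H$. Let $z$ solve
$$\sum_F\sigma(H,F)z_F=\Lambda^{-|H|}\delta_H\qquad(H\in\mathcal H).$$
Then $z_F=O(\delta)$. Let $N_F$ be an integer nearest to $z_F/v$.

For every $F$ and every nonempty $S\subset V(F)$, take $|N_F|$ blocks of type $(F,S)$. Assign them to $\mathbb R^d$ if $(-1)^{|F|-|S|}N_F>0$, and to $\mathbb R^{d'}$ otherwise. There are $O((\delta+v)/v)$ blocks in total.

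*Placement.* In each space, fix a closed cube inside the open unit ball and disjoint from the support of the given density. A block has diameter $O(r)$, and $r^q=v$. Hence, if $c_0$ is small enough, the blocks fit in this cube at distance greater than $r$ from each other and from that support. Let $\varphi$ and $\psi$ be the sums of the blocks in the two spaces. Then i) holds.

*Verification.* Since $|F|\ge2$, we have $\sum_S(-1)^{|F|-|S|}|S|=0$. Thus $\varphi$ and $\psi$ contain the same number of balls. Consequently $\int\varphi=\int\psi$ and $\kappa_d\int\varphi^2=\kappa_{d'}\int\psi^2$, which proves ii).

Since $H$ is connected, $\Phi_v(\cdot,H)$ is additive over functions whose supports are more than $r$ apart. By (6),
$$\Phi_v(f+\varphi,H)-\Phi_v(g+\psi,H)=-\delta_H+\Lambda^{|H|}v\sum_F\sigma(H,F)N_F=O(\Lambda^kv).$$
Normalization multiplies both terms on the left by $(1+\varepsilon)^{-|H|}$. This proves iii). ∎

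The lemma works at a single scale. We now repeat it along rapidly increasing sample sizes, as in constructions of arbitrarily slow rates of convergence, see [De].

**Theorem 6.4.** *Let $1\le d'<d$.*

a) *Suppose that (5) holds and $\liminf n^{k+1}v_n^k=0$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(0)=0$ and $\Psi(u)=o(u^3)$ as $u\to\infty$. Then there are compactly supported densities $f$ on $\mathbb R^d$ and $g$ on $\mathbb R^{d'}$, with $\int\Psi(f)<\infty$ and $\int\Psi(g)<\infty$, such that*
$$\liminf_{n\to\infty}\mathrm{TV}\big(G_n(f),G_n(g)\big)=0.$$

b) *Suppose that $\liminf n^3v_n^2<\infty$. Then there are bounded, compactly supported densities $f$ on $\mathbb R^d$ and $g$ on $\mathbb R^{d'}$ for which this lower limit is at most $1/2$.*

*Proof.* In case b) take $k=2$, so that (5) holds. In both cases we work along a subsequence on which $nt^k=n^{k+1}v^k$ converges to its lower limit. Along it, $v\to0$ and $\sqrt t\log n\to0$.

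*Step 1: one scale.* Fix a balanced pair $(f,g)$ and $\Lambda\geq1$. Suppose that, for all large $n$ in the subsequence, Lemma 6.3 applies with $v=v_n$ and gives $\varepsilon\le1$. The resulting densities $f',g'$ depend on $n$, but they are bounded by $L=\max\{\|f\|_\infty,\|g\|_\infty,C_0\Lambda\}$. We claim that
$$\mathrm{TV}\big(G_n(f'),G_n(g')\big)\le C_1L^k\,nt^k+o(1),\tag{7}$$
with $C_1=C_1(d,d',k)$.

For $H\in\mathcal H$ we have $\Phi_v(f',H)\ge2^{-k}\Phi_v(f,H)$, which is bounded away from zero by Lemma 3.1. The same holds for $g'$. By Lemma 3.3, each of the two count vectors $(Y_H)_{H\in\mathcal H}$ is within $o(1)$ of a product of Poisson laws.

By (1) and Lemma 6.3 iii), corresponding means differ by at most $C_0\Lambda^kt^{|H|}=o(1)$. The total variation distance between two Poisson laws is at most the difference of their means. So the two graphs can be coupled to have the same count vector with probability $1-o(1)$.

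By (2), the probability that either graph contains a connected set of $k+1$ vertices is at most $C_1L^knt^k$. When there is no such set, the count vector determines the graph up to isomorphism. Indeed, $Y_H$ is the number of components isomorphic to $H$ plus the number of induced copies of $H$ inside larger components. The numbers of components are thus recovered by downward induction on $|H|$, and the remaining vertices are isolated.

This proves (7) for isomorphism classes. Given its class, each graph is uniformly distributed over its labelings. So (7) also holds for labeled graphs.

*Step 2: proof of* a). Let $(f,g)$ be any balanced pair. By Lemma 3.1, as $v\to0$ we have $\delta_{K_2}\to0$, and the other $\delta_H$ converge. So there is $C_2=C_2(f,g)$ such that, for every $\Lambda\ge1$,
$$\delta+v\le C_2\Lambda^{-3}\quad\text{for all sufficiently small }v.$$
For large $\Lambda$ and small $v$, Lemma 6.3 therefore applies and gives
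$$\varepsilon\le C_0^2C_2\Lambda^{-2},\qquad\max\Big\{\int\Psi(\varphi),\int\Psi(\psi)\Big\}\le C_0C_2\Lambda^{-3}\Psi(C_0\Lambda).$$
Both bounds tend to zero as $\Lambda\to\infty$. Once $\Lambda$ is fixed, the right side of (7) tends to zero along the subsequence.

Start with $n_0=1$ and with the uniform densities $f_0,g_0$ on the centered balls of radii $2^{-1/d}$ and $2^{-1/d'}$. This pair is balanced. At stage $l\geq1$, apply the preceding paragraph to $(f_{l-1},g_{l-1})$, choosing first $\Lambda$ and then $n_l>n_{l-1}$. We obtain a balanced pair $(f_l,g_l)$ with
$$\varepsilon_l\le\frac{2^{-l}}{n_{l-1}},\qquad\int\Psi(\varphi_l)+\int\Psi(\psi_l)\le2^{-l},\qquad\mathrm{TV}\big(G_{n_l}(f_l),G_{n_l}(g_l)\big)\le\frac1l .$$

Since $\|f_l-f_{l-1}\|_1\le2\varepsilon_l$, the sequence $f_l$ converges in $L^1$ to a density $f$ on the unit ball, and $n_l\|f-f_l\|_1\le2^{1-l}$. Hence $\mathrm{TV}(G_{n_l}(f),G_{n_l}(f_l))\to0$. The same argument defines $g$, and the triangle inequality gives $\mathrm{TV}(G_{n_l}(f),G_{n_l}(g))\to0$.

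Finally, $f\le f_0+\sum_l\varphi_l$ almost everywhere, and the summands have disjoint supports. Thus $\int\Psi(f)\le\int\Psi(f_0)+1$, and likewise for $g$.

*Step 3: proof of* b). Now $\mathcal H=\{K_2\}$, and we take $\Lambda=1$ at every stage. For each balanced pair, $\delta\to0$ as $v\to0$, so $\varepsilon\to0$. All densities in the construction, and their limits, are bounded by the single constant $L=\max\{\|f_0\|_\infty,\|g_0\|_\infty,C_0\}$.

The induction of Step 2 and (7) now give
$$\liminf_n\mathrm{TV}\big(G_n(f),G_n(g)\big)\le C_1L^2\liminf_n n^3v_n^2.$$
Apply this to the sequence $v_n/R$, with $R$ so large that the right side is at most $1/2$. Then dilate the two distributions by $R^{1/d}$ and $R^{1/d'}$, respectively. With the original sequence $v_n$, the dilated distributions produce the same graphs. ∎

**Example 6.5.** Let $v_n=n^{-7/5}$. Then $n^{3/2}v_n\to\infty$, so $\hat d_\triangle$ finds the dimension of every $L^3$ density. However, $n^4v_n^3\to0$. Apply Theorem 6.4 a) with $k=3$, $d'=1$ and $\Psi(u)=u^3/\log(2+u)$. For every $d\ge2$, we obtain a density on $\mathbb R^d$ which cannot be consistently distinguished from a density on the line. Both belong to $L^p$ for every $1\le p<3$.

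## 7. The thresholds

**Theorem 7.1.** *Let $v_n\to0$, $d\ge2$ and $1\le p\le\infty$. Consider estimators which are consistent for every density in $L^p(\mathbb R^{d-1})$ and every density in $L^p(\mathbb R^d)$.*

i) *If $p\ge3$, such an estimator exists if and only if $n^{3/2}v_n\to\infty$.*

ii) *If $p<3$, such an estimator exists when $n(nv_n)^{s(d)-1}\to\infty$, and none exists when $\liminf n(nv_n)^{s(d)-1}=0$.*

*The case $p=1$ is that of arbitrary densities.*

*Proof.* A density in $L^p$ with $p\ge3$ belongs to $L^3$. So i) follows from Theorem 5.2 and Theorem 6.4 b).

For the positive part of ii), use $\max\{d-1,\hat d_{\rm sph}\}$ and Theorem 5.3. For the negative part, apply Theorem 6.4 a) with $d'=d-1$, $k=s(d)-1$ and $\Psi(u)=u^p$. ∎

**Corollary 7.2.** *Let $v_n$ be any positive sequence. There is an estimator consistent for every density in every dimension if and only if*
$$v_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log(nv_n)}{\log n}\ge0 .$$
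*Whenever such an estimator exists, $\hat d_{\rm sph}$ is one.*

*Proof.* Under these conditions, $n(nv_n)^{s-1}\to\infty$ for every fixed $s$. So Theorem 5.3 applies in every dimension.

If $v_n\not\to0$, densities supported in sufficiently small balls of $\mathbb R$ and $\mathbb R^2$ both produce complete graphs along a subsequence.

If $v_n\to0$ and the second condition fails, then $nv_n\le n^{-\gamma}$ along a subsequence, for some $\gamma>0$. Choose $d\geq2$ with $\gamma(d+1)>1$. By Proposition 4.2, $\liminf n(nv_n)^{s(d)-1}=0$, and Theorem 7.1 ii) applies. ∎

## 8. Discussion

A sparse geometric graph offers two kinds of evidence about its dimension: the frequencies of small subgraphs, and the presence of a subgraph which is impossible in lower dimension. For $L^3$ densities, frequencies identify the dimension as soon as the number of connected triples diverges. For $L^p$ densities with $p<3$, regions of vanishing mass can equalize those frequencies in two dimensions, and an estimator has to wait for a witness.

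Two finer questions are not settled here. First, Theorem 7.1 ii) is a threshold in the usual sense of random graph theory. It does not decide the critical case, in which the lower limit of $n(nv_n)^{s(d)-1}$ is positive and finite. Theorem 7.1 i) and Corollary 7.2 have no such gap. Second, the threshold exponent equals $1/(s(d)-1)$ in every dimension, but for $d\ge5$ we have determined $s(d)$ only up to a constant factor.

It would also be useful to know whether a single estimator can have the guarantees of both Theorem 5.2 and Theorem 5.3. Another direction is data on a curved manifold, where small configurations are only approximately Euclidean and the notion of witness must be modified.
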